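# Sharp Limits on the Unimodality of the Globally Ordered Data Model

Claude

*Autonomous unpublished manuscript*

**Contents**

1 Introduction · 2 Method · 3 Examples · 4 Conclusion · A Generic proofs · B GOD model proofs · C Lower bound proofs · D Cyclic model proofs

## Abstract

We determine when the Globally Ordered Data (GOD) model of Michel et al. [2024] has the shape expected of an ordinal distribution. The model compares a true category $\mu$ with $m-1$ thresholds, each comparison being correct with probability $\pi\in(\frac12,1)$, and returns a category that contradicts the fewest answers. We show that $\mu$ is the mode for all $m$ and $\mu$ if and only if $\pi\ge(\sqrt5-1)/2$. The probabilities decrease on both sides of $\mu$, for all $m$ and $\mu$, if and only if $\pi\ge(4\ln2-1)/(6\ln2-2)\approx0.8211$. We then bound what any other use of the same comparisons can achieve. For fixed $\pi\le3/5$ and large $m$, a rule whose output is unimodal around every $\mu$ must exceed the minimal average error probability by $\Omega(1/m)$. Finally, we construct a rule that is unimodal at every precision and exceeds the minimal error by at most $4(1-\pi)/m$, so this order is optimal.

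**Keywords:** Ordinal data, Unimodality, Noisy comparisons, Random walks, Lower bounds

## 1 Introduction

In model-based clustering of ordinal data, a cluster is usually summarized by a position and a precision for each variable. This summary is easy to read when the position is the most likely answer and other answers become rarer as they move away from it. If a component has a second peak at the opposite end of the scale, it no longer describes a single opinion observed with noise.

Several ordinal distributions are defined by a process that generates the answer. The CUB model [D'Elia and Piccolo, 2005] mixes a binomial choice with a uniform one. The Binary Ordinal Search (BOS) model [Biernacki and Jacques, 2016] runs a binary search in which some comparisons are blind. Michel et al. [2024] argue that the process should make a wrong answer as unlikely as possible. Their GOD model therefore performs every comparison and returns a best-fitting category. They state, without proof, that it keeps the shape properties of BOS: a single mode, decay on both sides of it, and the uniform and Dirac distributions as extreme cases.

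The GOD output is also a maximum likelihood estimator of a change point in a Bernoulli sequence. Hinkley and Hinkley [1970] obtained the limit law of this estimator from two random walks, and Hu and Rukhin [1995] proved that maximum likelihood has asymptotically minimax error probability. Peaks at the ends of the sample are known for small changes in continuous-time models [Jiang et al., 2018; Casini and Perron, 2019]. Baek [2020] reweights the least-squares criterion to remove them and exhibits the resulting shape in simulations. To our knowledge, earlier work gives neither an exact noise level at which these peaks disappear nor a lower bound on the cost of removing them.

In this paper, we answer both questions for the comparisons of the GOD model. Its stated shape properties fail in general, and we find the exact precisions above which the mode and the decay are guaranteed. We then show that, at low precision and with many categories, minimal error and unimodality are incompatible for every rule. Finally, we construct a unimodal rule whose additional error matches our lower bound up to a factor depending only on the precision.

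## 2 Method

We present the definitions and results here. All proofs are in the appendices.

### 2.1 Notations and goal

The categories are $[\![1,m]\!]$, with $m\ge2$. Let $E_k=(1)^{k-1}(0)^{m-k}$. Given a position $\mu\in[\![1,m]\!]$ and a precision $\pi$, the comparison vector $C\in\{0,1\}^{m-1}$ is obtained by flipping each coordinate of $E_\mu$ independently with probability $1-\pi$. Unless stated otherwise, $\frac12<\pi<1$. The set of best-fitting categories is
$$M(c)=\operatorname*{argmin}_{k\in[\![1,m]\!]}\|c-E_k\|_1 .$$

**Definition 1** (Rule). *A rule $\psi$ assigns to each vector $c$ a probability distribution $\psi(\cdot|c)$ on $[\![1,m]\!]$. Its output distribution and its average error are*
$$P^\psi(x|\mu)=\sum_c\Pr(c|\mu,\pi)\,\psi(x|c),\qquad \operatorname{err}(\psi)=1-\frac1m\sum_{\mu=1}^mP^\psi(\mu|\mu).$$

**Definition 2** (Unimodality). *A rule is unimodal at $\pi$ if, for every $\mu$, the function $x\mapsto P^\psi(x|\mu)$ is nondecreasing on $[\![1,\mu]\!]$ and nonincreasing on $[\![\mu,m]\!]$. It is strictly unimodal if both monotonicities are strict.*

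The probability $\Pr(c|k,\pi)$ decreases strictly with $\|c-E_k\|_1$. Hence the rules of minimal error are exactly those that always answer in $M(c)$. We denote their error by $\operatorname{err}^*$. The GOD rule draws uniformly from $M(c)$, and we write $P_m(x|\mu)$ for its output distribution.

Our goal is to determine when the GOD rule is unimodal, and to bound the *cost of unimodality*
$$\Gamma_m(\pi)=\inf\{\operatorname{err}(\psi)-\operatorname{err}^*:\ \psi\text{ is unimodal at }\pi\}.$$
The rules in this infimum may depend on both $m$ and $\pi$.

### 2.2 Globally Ordered Data model

#### 2.2.1 Position of the mode

**Theorem 1** (Mode threshold). *If $\pi\ge(\sqrt5-1)/2$, then $P_m(x|\mu)<P_m(\mu|\mu)$ for all $m$, $\mu$ and $x\ne\mu$. If $\pi<(\sqrt5-1)/2$, then $P_m(m|m-1)>P_m(m-1|m-1)$ for all sufficiently large $m$.*

*Proof.* See appendix B.1. □

#### 2.2.2 Unimodality

**Theorem 2** (Unimodality threshold). *Let*
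$$\pi^*=\frac{4\ln2-1}{6\ln2-2}=0.82106\ldots$$
*If $\pi\ge\pi^*$, the GOD rule is strictly unimodal for every $m$. If $\pi<\pi^*$, then $P_m(m|1)>P_m(m-1|1)$ for all sufficiently large odd $m$.*

*Proof.* See appendices B.2 to B.4. □

The threshold can be understood as follows. The last category has no competitor on its right, which favors it by a factor $1/\pi$. The tail of the distribution decays at rate $2\sqrt{\pi(1-\pi)}$, and these two effects balance at $\pi=4/5$. The tail also oscillates with the parity of the distance to $\mu$. Under uniform tie-breaking, this oscillation moves the threshold to $\pi^*$.

### 2.3 Lower bounds for other rules

Changing the way ties are broken leaves the error unchanged. However, it can lower the threshold only slightly if the choice looks at the tied categories alone.

**Proposition 1** (Other tie-breaking rules). *Let $\pi<4/5$. For each finite nonempty set $M$ of positive integers, fix a distribution on $M$ that does not depend on $m$. The rule that draws from the distribution attached to $M(c)$ fails to be unimodal at $\pi$ for infinitely many $m$.*

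The next bound makes no assumption on the form of the rule.

**Theorem 3** (Lower bound for all rules). *For every $\pi\in(\frac12,\frac35]$ there are $\gamma>0$ and $m_0$ such that, for $m\ge m_0$, every rule that is unimodal at $\pi$ satisfies*
$$\operatorname{err}(\psi)\ge\operatorname{err}^*+\frac{\gamma}{m}.$$

Both results are proved in appendix C.

### 2.4 Cyclic model

#### 2.4.1 Probabilistic model

We remove the advantage of the extreme categories by extending the path $E_1,\dots,E_m$ to a cycle. Let $n=m-1$ and define vectors indexed by $\mathbb Z/2n\mathbb Z$:
$$F_y=(1)^y(0)^{n-y},\qquad F_{n+y}=(0)^y(1)^{n-y}\qquad(0\le y\le n).$$
These are the words of the classical Johnson, or twisted ring, counter. Note that $E_x=F_{x-1}$. The *cyclic rule* $\psi^\circ$ has two steps.

1. Draw $Y$ uniformly among the $y$ that minimize $\|c-F_y\|_1$.
2. If $Y\in[\![0,n]\!]$, answer $Y+1$. Otherwise, answer a uniformly random category.

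The rule does not use $\pi$. It runs in $O(m)$ operations, since consecutive vectors differ in one coordinate. Obtaining a uniform law from cyclic symmetry is a standard idea. It underlies the uniform law of the maximizer of a Brownian bridge, whose role for change points is discussed by Ferger [2001].

#### 2.4.2 Properties

**Theorem 4** (A unimodal rule with nearly minimal error). *For every $m\ge2$:*

1. *The output of $\psi^\circ$ is uniform for $\pi=\frac12$ and equal to $\mu$ for $\pi=1$.*
2. *The rule $\psi^\circ$ is strictly unimodal at every $\pi\in(\frac12,1)$.*
3. *For every $\mu$ and every $\pi\in(\frac12,1)$,*
$$P^{\psi^\circ}(\mu|\mu)\ \ge\ \frac{(2\pi-1)^2}{\pi}\ \ge\ 1-\operatorname{err}^*-\frac{4(1-\pi)}m .$$

*Proof.* See appendix D. □

Theorems 2, 3 and 4 together give the following.

**Corollary 1** (Cost of unimodality). *We always have $\Gamma_m(\pi)\le4(1-\pi)/m$. For fixed $\pi\in(\frac12,\frac35]$, $\Gamma_m(\pi)=\Theta(1/m)$ as $m\to\infty$. For $\pi\ge\pi^*$, $\Gamma_m(\pi)=0$ for every $m$.*

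## 3 Examples

The failures of the GOD model already occur on a five-point scale. Table 1 evaluates the exact formulas (1) and (12) of the appendices.

| $\mu$ | $\pi$ | Rule | $x=1$ | $x=2$ | $x=3$ | $x=4$ | $x=5$ |
|---|---|---|---|---|---|---|---|
| any | 0.5 | GOD | 0.271 | 0.156 | 0.146 | 0.156 | 0.271 |
| | | Cyclic | 0.200 | 0.200 | 0.200 | 0.200 | 0.200 |
| 2 | 0.6 | GOD | 0.262 | 0.259 | 0.157 | 0.139 | 0.182 |
| | | Cyclic | 0.200 | 0.272 | 0.200 | 0.176 | 0.152 |
| 1 | 0.7 | GOD | 0.534 | 0.169 | 0.120 | 0.085 | 0.092 |
| | | Cyclic | 0.406 | 0.210 | 0.168 | 0.126 | 0.090 |

*Table 1: Output distributions for $m=5$, rounded to three decimals.*

Under pure noise, the GOD distribution is U-shaped. At $\pi=0.6$ its mode differs from $\mu$. At $\pi=0.7$ it has a second peak on the category farthest from $\mu$.

## 4 Conclusion

We found the exact range of precisions in which the GOD model is unimodal for every number of categories. At precisions up to $3/5$, any unimodal use of its comparisons must lose accuracy when $m$ is large. The smallest possible loss is of order $1/m$, and the cyclic rule attains this order without knowing the precision.

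We have not determined the order of $\Gamma_m(\pi)$ for $3/5<\pi<\pi^*$, nor the best constant in Theorem 3. Our results concern the shape of the distribution in $x$. They do not address the log-concavity in $\pi$ conjectured by Michel et al. [2024], and we make no such claim for the cyclic model.

## References

Yaein Baek. Estimation of a structural break point in linear regression models. arXiv:1811.03720, 2020.

Christophe Biernacki and Julien Jacques. Model-based clustering of multivariate ordinal data relying on a stochastic binary search algorithm. *Statistics and Computing*, 26:929–943, 2016.

Alessandro Casini and Pierre Perron. Continuous record asymptotics for structural change models. arXiv:1803.10881, 2019.

Angela D'Elia and Domenico Piccolo. A mixture model for preferences data analysis. *Computational Statistics & Data Analysis*, 49(3):917–934, 2005.

William Feller. *An Introduction to Probability Theory and Its Applications*, volume 1. Wiley, third edition, 1968.

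Dietmar Ferger. Analysis of change-point estimators under the null hypothesis. *Bernoulli*, 7(3):487–506, 2001.

Theodore E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

David V. Hinkley and Elizabeth A. Hinkley. Inference about the change-point in a sequence of binomial variables. *Biometrika*, 57:477–488, 1970.

Inchi Hu and Andrew L. Rukhin. A lower bound for error probability in change-point estimation. *Statistica Sinica*, 5:319–331, 1995.

Liang Jiang, Xiaohu Wang, and Jun Yu. New distribution theory for the estimation of structural break point in mean. *Journal of Econometrics*, 205(1):156–176, 2018.

Samuel Karlin and James McGregor. Random walks. *Illinois Journal of Mathematics*, 3:66–81, 1959.

Thomas Michel, Ali Ramlaoui, and Théo Rudkiewicz. Clustering multivariate ordinal data. Preprint, Image Processing On Line, July 2024.

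## A Generic proofs

### A.1 Notations

We write
$$p=\pi,\qquad q=1-p,\qquad \delta=p-q,\qquad r=q/p,\qquad \rho=2\sqrt{pq}.$$
An *$\alpha$-step* equals $+1$ with probability $\alpha$ and $-1$ otherwise. All steps are independent.

We use the following standard facts [Feller, 1968, chapters III and XIV]. If $\tau$ is the first time a walk of $p$-steps is below its starting point, then $\Pr(\tau<\infty)=r$ and $\mathbb E[\tau;\tau<\infty]=r/\delta$. The number of nonnegative paths of length $2k$ from $0$ to $0$ is the Catalan number $\mathrm{Cat}_k$, and $\mathrm{Cat}_k^{1/k}\to4$.

For $t\in[0,1]$, the *weight* of a path $(h_0,\dots,h_j)$ is $0$ if the path takes a negative value. Otherwise it is $t^{\#\{i\ge1:\,h_i=0\}}$, with $0^0=1$. Raising the path or increasing $t$ cannot decrease the weight. Extending the path cannot increase it. We define the following functions of $t$:

- $G_j(h)$ is the expected weight of $j$ $p$-steps started at $h$, and $B_j=G_j(0)$.
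- $W_j(h)$ is the contribution to $B_j$ of the paths ending at $h$.
- $A_{d,\ell}$ is the expected weight of $d$ $q$-steps followed by $\ell$ $p$-steps, started at $0$. In particular, $A_{0,\ell}=B_\ell$.

We write $A_{d,\ell}[t]$ and $B_j[t]$ when the value of $t$ must be specified.

### A.2 Likelihood expression

**Lemma 1.** *Let $x=\mu+d$ with $d\ge0$, let $\ell=\mu-1$, and write $M=M(C)$. Then*
$$P_m(x|\mu)=\int_0^1A_{d,\ell}\,B_{m-x}\,dt,\tag{1}$$
$$\Pr(\max M=x)=A_{d,\ell}[1]\,B_{m-x}[0].\tag{2}$$
*If $\mu<m$, we also have*
$$\Pr(M=\{m\})=q\,A_{m-1-\mu,\ell}[1].\tag{3}$$

*Proof.* Put $S_k=\|C-E_k\|_1$. The increment $S_{k+1}-S_k=1-2C[k]$ is a $p$-step for $k\ge\mu$ and a $q$-step for $k<\mu$. Read from $x$ to the left, $S-S_x$ therefore makes $d$ $q$-steps and then $\ell$ $p$-steps. Read to the right, it makes $m-x$ $p$-steps, independently.

The product of the weights of these two paths is $\mathbb 1\{x\in M\}\,t^{|M|-1}$. Its integral is $\mathbb 1\{x\in M\}/|M|$, which gives (1). Taking $t=1$ on the left and $t=0$ on the right gives (2). Finally, $M=\{m\}$ holds exactly when $m-1$ minimizes $S$ on $[\![1,m-1]\!]$ and the last increment is $-1$. This gives (3). □

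Reversing and complementing the coordinates maps $E_k$ to $E_{m+1-k}$. Hence $P_m(x|\mu)=P_m(m+1-x|m+1-\mu)$, and it is enough to treat $x\ge\mu$ in Theorems 1 and 2.

### A.3 Elementary bounds

**Lemma 2.** *Fix $j\ge0$ and put $\varepsilon_h=1-G_j(h)$.*

- *(a) $B_j\ge\delta/(1-qt)$. In particular, $\varepsilon_0\le2q$.*
- *(b) $B_{i+j}\ge B_iB_j$ and $B_{j+h}\ge p^hG_j(h)$.*
- *(c) $B_{j+1}<B_j$ for $0<t<1$. If $p\ge4/5$, then $B_j-B_{j+1}\le qB_j[0]$.*
- *(d) $\varepsilon_1\le r(1-t+t\varepsilon_0)$. For $h\ge1$, $\varepsilon_{h+1}\le r\varepsilon_h$ and $\varepsilon_h\le r^h$.*
- *(e) If $j\ge1$, then $\varepsilon_0\ge q$ and $\varepsilon_1\ge q(1-t)$.*

*Proof.* (a) An infinite walk from $0$ stays positive forever with probability $p(1-r)=\delta$. It makes a positive excursion back to $0$ with probability $pr=q$. Its expected weight is thus $\delta/(1-qt)$, which is at most $B_j$.

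(b) The first inequality follows from $G_j(h)\ge G_j(0)$. For the second, keep only the paths that begin with $h$ upward steps.

(c) Looking at the last step gives
$$B_j-B_{j+1}=q\,\big(W_j(0)+(1-t)W_j(1)\big).$$
The path alternating between $0$ and $1$ makes this positive for $0<t<1$. For $j=0$ the bracket is $1=B_0[0]$, and for $j=1$ it is at most $p=B_1[0]$. For $j\ge2$, a contributing path starts upward and later visits $\{0,1\}$. This has probability at most $p(q+pr)=2pq$. When $p\ge4/5$, we have $2pq\le\delta\le B_j[0]$.

(d) A path from $h+1$ has weight $1$ unless it reaches $h$, which has probability at most $r$. Given that it first does so at time $i\le j$, its expected weight is $G_{j-i}(h)\ge G_j(h)$ if $h\ge1$, and $tB_{j-i}\ge tB_j$ if $h=0$. This gives the first two bounds, and the third follows from them.

(e) Consider the event that the first step is downward. □

## B GOD model proofs

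### B.1 Position of the mode

*Proof of Theorem 1.* The condition $p\ge(\sqrt5-1)/2$ is equivalent to $r\le p$. Suppose it holds, and let $d\ge1$ and $0<t<1$.

Exchanging $p$ and $q$ multiplies the probability of a path from $0$ to $h$ by $r^h$. By Lemma 2(b) and (c), $G_\ell(h)\le p^{-h}B_\ell$, with strict inequality for $h\ge1$. Since $W_d(d)>0$,
$$A_{d,\ell}=\sum_hr^hW_d(h)G_\ell(h)<B_\ell\sum_h(r/p)^hW_d(h)\le B_\ell B_d .$$
For $x=\mu+d$ and $\ell=\mu-1$, equation (1) and Lemma 2(b) now give
$$P_m(x|\mu)<\int_0^1B_\ell B_dB_{m-x}\,dt\le\int_0^1B_\ell B_{m-\mu}\,dt=P_m(\mu|\mu).$$

For the converse, take $\mu=m-1$ and $\ell=m-2$. We have $B_1=p$ and $A_{1,\ell}=qG_\ell(1)=rB_{\ell+1}$. The integrals $\int_0^1B_\ell\,dt$ decrease to a positive limit, so
$$\frac{P_m(m|m-1)}{P_m(m-1|m-1)}=\frac{r\int_0^1B_{\ell+1}\,dt}{p\int_0^1B_\ell\,dt}\longrightarrow\frac rp .$$
The limit exceeds $1$ when $p<(\sqrt5-1)/2$. □

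### B.2 Integral representation

Fix $\ell=\mu-1$ and put $L_d=\int_0^1A_{d,\ell}\,dt$. By (1), when $m=\mu+d+1$,
$$P_m(m-1|\mu)-P_m(m|\mu)=pL_d-L_{d+1}.\tag{4}$$
We express this difference as a moment, following the spectral method of Karlin and McGregor [1959].

Put $u=1-t$ and define polynomials in $z$ by
$$Q_0=t,\qquad Q_1=z,\qquad Q_{h+1}=zQ_h-Q_{h-1}.$$
The polynomial $Q_h$ has the parity of $h$. For $z=2\cos\theta$ with $\sin\theta>0$, induction gives
$$Q_h=\frac{\sin(h+1)\theta+u\sin(h-1)\theta}{\sin\theta}=\frac{z\sin h\theta-t\sin(h-1)\theta}{\sin\theta}.\tag{5}$$

**Lemma 3.** *Let $1/\kappa=\int_{-2}^2\sqrt{4-z^2}\,dz$. For $0<t\le1$, the sum of the weights of the paths of length $d$ from $0$ to $h\ge0$ is*
$$N_d(h)=\kappa\int_{-2}^2z^d\,Q_h(z)\,\frac{\sqrt{4-z^2}}{t^2+uz^2}\,dz .$$

*Proof.* Both sides satisfy $N_{d+1}(0)=tN_d(1)$, and $N_{d+1}(h)=N_d(h-1)+N_d(h+1)$ for $h\ge1$. It remains to check $d=0$. Since $t^2+uz^2=|1+ue^{2i\theta}|^2$, equation (5) gives
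$$\frac{Q_h\sin\theta}{t^2+uz^2}=\operatorname{Im}\frac{e^{i(h+1)\theta}}{1+ue^{2i\theta}}=\sum_{k\ge0}(-u)^k\sin(h+1+2k)\theta .$$
We must integrate this series against $4\kappa\sin\theta\,d\theta$ over a half period. By orthogonality of the sines, the result is $\mathbb 1\{h=0\}$. □

Let $s=\sqrt r$ and $w=sz$. A path of $d$ $q$-steps from $0$ to $h$ has probability $(ps)^ds^h$, so
$$A_{d,\ell}=(ps)^d\sum_hs^hG_\ell(h)N_d(h).$$
Let $K^+$ and $K^-$ be the even and odd parts, in $z$, of $(1-w)\sum_{h\ge0}s^hG_\ell(h)Q_h(z)$. Define
$$I^\pm(z)=\int_0^1\frac{K^\pm}{t^2+uz^2}\,dt .$$
Lemma 3 yields
$$pL_d-L_{d+1}=2\kappa p\,(ps)^d\int_0^2z^d\sqrt{4-z^2}\;I^\pm(z)\,dz,\tag{6}$$
with the sign $+$ for even $d$ and $-$ for odd $d$. The sums and integrals can be exchanged because (5) gives $|Q_h|\le(h+1)(t+|z|)$, and $(t+|z|)/(t^2+uz^2)$ is integrable on $[0,1]\times[-2,2]$.

We now make $K^\pm$ explicit. Put
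$$\varepsilon_h=1-G_\ell(h),\qquad R_j=Q_{2j+1}/z,\qquad D=(1+r)^2-w^2 .$$
Then $R_0=1$ and $(1-r)^2\le D\le(1+r)^2$. The recurrence for $Q_h$ gives $\sum_hs^hQ_h=(t+uw)/(1+r-w)$, and therefore
$$(1-w)\sum_hs^hQ_h=\frac{(t+uw)(1+r-rw-w^2)}{D}.$$
Substituting $G_\ell(h)=1-\varepsilon_h$ and separating parities, we obtain
$$K^+=\frac{t(1+r-w^2)-urw^2}{D}-\sum_{j\ge0}r^j\big(\varepsilon_{2j}Q_{2j}-w^2\varepsilon_{2j+1}R_j\big),\tag{7}$$
$$\frac{K^-}{w}=\frac{u(1+r-w^2)-rt}{D}+\sum_{j\ge0}r^j\big(\varepsilon_{2j}Q_{2j}-\varepsilon_{2j+1}R_j\big).\tag{8}$$
When $\ell=0$, all the $\varepsilon_h$ vanish.

At $z=2$ we have $t^2+uz^2=(1+u)^2$, and
$$\int_0^1\frac{dt}{(1+u)^2}=\frac12,\qquad\int_0^1\frac{u\,dt}{(1+u)^2}=\ln2-\frac12,\qquad\int_0^1\frac{t\,dt}{(1+u)^2}=1-\ln2.\tag{9}$$
Put $\bar u=2\ln2-1=0.3862\ldots$ Since $p=1/(1+r)$,
$$\pi\ge\pi^*\iff\bar u-r(1+2\bar u)\ge0.\tag{10}$$

### B.3 The last two categories

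**Lemma 4.** *If $\pi\ge\pi^*$, then $L_{d+1}<pL_d$ for all $d,\ell\ge0$.*

*Proof.* The assumption gives $r<0.218$, $2q<0.358$ and $\delta>0.64$. By (6), it suffices to show that $I^+(z)>0$ and $I^-(z)>0$ for $0<z<2$.

**Bounds on the polynomials.** For $j\ge1$ we have
$$\begin{aligned}&|R_j(z)|\le R_j(2)\le2j+1\le Q_{2j}(2),\\&Q_{2j}(2)-2j^3(4-z^2)\le Q_{2j}(z)\le jz^2+(2j-1)t.\end{aligned}\tag{11}$$
These follow from (5) and $|\sin k\alpha|\le k|\sin\alpha|$. For the first line, note that
$$R_j=\frac{\sin(2j+2)\theta+u\sin2j\theta}{\sin2\theta},\qquad Q_{2j}(2)=2j+1+u(2j-1).$$
The upper bound on $Q_{2j}$ comes from the second form in (5), since $|\sin2j\theta|\le jz\sin\theta$. For the lower bound, the first form gives
$$Q_{2j}=\sum_{|k|\le j}\cos2k\theta+u\sum_{|k|<j}\cos2k\theta .$$
There are $4j$ terms, and each satisfies $1-\cos2k\theta\le2j^2\sin^2\theta=j^2(4-z^2)/2$.

**Odd part.** Suppose first that $\ell\ge1$. By Lemma 2(d) and (e), the term $j=0$ in (8) satisfies
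$$t\varepsilon_0-\varepsilon_1\ge(1-r)t\varepsilon_0-ru\ge r(\delta t-u).$$
For $j\ge1$, we use (11) and $0\le\varepsilon_{2j+1}\le\varepsilon_{2j}\le r^{2j}$. The sum of these terms is at least
$$-(4-z^2)\sum_{j\ge1}2j^3r^{3j}\ge-0.11\,r(4-z^2).$$
Hence $K^-/w\ge\Lambda(u)-0.11\,r(4-z^2)$, where
$$\Lambda(u)=\frac{u(1+r-w^2)-r(1-u)}D+r\big(\delta(1-u)-u\big).$$
This function is affine in $u$, with slope $1-r^2/D-2q>0$.

Let $\nu_z$ be the probability measure on $[0,1]$ proportional to $dt/(t^2+uz^2)$. Its density with respect to $\nu_2$ is proportional to $(1+4v)/(1+z^2v)$, where $v=u/(1-u)^2$. This density increases with $u$. The mean of $u$ under $\nu_z$ is therefore at least its mean under $\nu_2$, which is $\bar u$ by (9). Thus
$$\int\Lambda\,d\nu_z\ge\Lambda(\bar u)=\frac{\bar u-r(1+2\bar u)}{D}+\frac{\bar u\,r(4-z^2)}D+r\big(\delta(1-\bar u)-\bar u\big).$$
The first term is nonnegative by (10). The third is positive because $\delta>0.64>\bar u/(1-\bar u)$. The second is at least $0.25\,r(4-z^2)$ because $D<1.5$. Since $0.25>0.11$, we get $I^-(z)>0$.

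For $\ell=0$, the sum in (8) vanishes, and the same argument applies with the last term of $\Lambda$ removed.

**Even part.** We have
$$\frac{1+r-w^2}{D}=1-\frac{r(1+r)}D\ge\frac{1-3r}{(1-r)^2}>0.565 .$$
The fraction in (7) is therefore at least $0.565\,t-r^2uz^2/(1-r)^2$. For $\ell=0$, this gives
$$K^+\ge0.565\,t-0.078\,uz^2 .$$

For $\ell\ge1$, Lemma 2(a) and (e) show that the term $j=0$ contributes
$$-t\varepsilon_0+w^2\varepsilon_1\ge-0.358\,t+\frac{r^2}{1+r}\,uz^2 .$$
By (11) and Lemma 2(d), the terms $j\ge1$ contribute at least
$$-z^2\sum_{j\ge1}r^{3j}\big(j+(2j+1)r^2\big)-t\sum_{j\ge1}(2j-1)r^{3j}\ge-0.0125\,z^2-0.011\,t .$$
Moreover, $r^2\big((1-r)^{-2}-(1+r)^{-1}\big)<0.039$. All these estimates are monotone in $r$, so it suffices to check them at $r=0.218$. Adding them gives
$$K^+\ge0.196\,t-0.039\,uz^2-0.0125\,z^2 .$$

The ratio $t/(t^2+uz^2)$ decreases with $z$, while $z^2/(t^2+uz^2)$ increases. By (9), the integrals of $t$, $uz^2$ and $z^2$ against $dt/(t^2+uz^2)$ are thus at least $0.306$, at most $0.773$ and at most $2$, respectively. For $\ell\ge1$ we conclude that
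$$I^+(z)\ge0.196\cdot0.306-0.039\cdot0.773-0.025>0.004 .$$
For $\ell=0$ we get $I^+(z)\ge0.565\cdot0.306-0.078\cdot0.773>0$. □

### B.4 Unimodality

*Proof of Theorem 2.* Suppose that $\pi\ge\pi^*$. Let $x=\mu+d<m$ with $d\ge0$, and put $\ell=\mu-1$, $j=m-x-1$ and $\beta=B_j[0]$. Then $0<\beta\le B_j$ for all $t$.

Turning a $q$-step into a $p$-step and then dropping the last step shows that $A_{d+1,\ell}\le A_{d,\ell+1}\le A_{d,\ell}$. Using Lemma 4 and then Lemma 2(c), we obtain
$$\begin{aligned}P_m(x+1|\mu)&=\beta L_{d+1}+\int_0^1A_{d+1,\ell}\,(B_j-\beta)\,dt\\&<\beta pL_d+\int_0^1A_{d,\ell}\,(B_j-\beta)\,dt\\&=\int_0^1A_{d,\ell}\,(B_j-q\beta)\,dt\ \le\ \int_0^1A_{d,\ell}\,B_{j+1}\,dt=P_m(x|\mu).\end{aligned}$$
By symmetry, the rule is strictly unimodal.

Suppose now that $\pi<\pi^*$ and take $\mu=1$, so that $\ell=0$. By (8), (9) and (10),
$$I^-(2)=\frac{s}{(1-r)^2}\big(\bar u-r(1+2\bar u)\big)<0 .$$
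The function $I^-$ is integrable and continuous on $(0,2]$, so it is negative on some interval $[z_0,2]$ with $0<z_0<2$. Fix $z_1\in(z_0,2)$. In the integral (6), the interval $[0,z_0]$ contributes $O(z_0^d)$. The interval $[z_0,2]$ contributes at most a negative constant times $z_1^d$. The difference (4) is therefore negative for all large odd $d$, that is, for all large odd $m=d+2$. □

## C Lower bound proofs

### C.1 Tie-breaking rules

*Proof of Proposition 1.* Take $\mu=1$, and let $\lambda_m$ be the probability of answering $m$ when there are $m$ categories.

With $m+1$ categories, $m$ is a minimizer exactly when it is a minimizer among the first $m$ categories and the last increment is $+1$. In that case, the set of minimizers is unchanged. The answer $m$ thus has probability $p\lambda_m$, and unimodality requires $\lambda_{m+1}\le p\lambda_m$.

If the rule were unimodal for all large $m$, we would have $\lambda_m=O(p^m)$. However, (3) gives $\lambda_{2k+2}\ge q\,\mathrm{Cat}_k(pq)^k$. This forces $\rho\le p$, that is, $p\ge4/5$. □

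### C.2 Arbitrary rules

*Proof of Theorem 3.* We compare the last category with the five categories of
$$J=\{m-1,\,m-3,\,m-5,\,m-7,\,m-9\}.$$

**A numerical inequality.** Let $b_i=B_{2i+1}[0]$. Decomposing according to the first return to $0$ gives
$$b_i=p-\sum_{k=1}^i\mathrm{Cat}_{k-1}(pq)^k .$$
At $p=3/5$, the numbers $b_i\rho^{-2i}$ for $0\le i\le4$ are at most $0.6$, $0.375$, $0.329$, $0.311$ and $0.304$. Their sum is less than $2=5q$. When $p$ decreases toward $\frac12$, each $b_i$ decreases, while $\rho$ and $q$ increase. Hence
$$\sum_{i=0}^4b_i\rho^{-2i}<5q\qquad\text{for all }p\in(\tfrac12,\tfrac35].$$
By continuity, we can fix $\sigma\in(0,\rho)$ such that $\sum_{i=0}^4b_i\sigma^{-2i}\le5q$.

**Choice of the position.** Let $a_d$ be the limit of the nonincreasing sequence $A_{d,\ell}[1]$ as $\ell\to\infty$. We claim that
$$g_d:=5q\,a_d-\sum_{i=0}^4b_i\,a_{d-2i}>0$$
for some even $d\ge8$. Otherwise, induction would give $a_d=O(\sigma^d)$ along the even integers. This is impossible, because Lemma 2(a) gives $a_{2k}\ge\delta\,\mathrm{Cat}_k(pq)^k=\rho^{2k+o(k)}$.

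Fix such a $d$, which depends only on $\pi$, and take $\mu=m-1-d$. Then $J\subset[\![\mu,m]\!]$. The increments of $S$ are $\pm1$, so all elements of $M$ have the same parity. Consequently, $M$ meets $J$ if and only if $\max M\in J$. By (2) and (3), as $m\to\infty$,
$$5\Pr(M=\{m\})-\Pr(M\cap J\ne\emptyset)\longrightarrow g_d .$$
Choose $m_0$ such that this difference is at least $g_d/2$ for $m\ge m_0$.

**Consequence for the error.** Let $\psi$ be unimodal at $\pi$. Let $e$ be the probability, under this $\mu$, that $\psi$ answers outside $M$. Then
$$5\big(\Pr(M=\{m\})-e\big)\le5P^\psi(m|\mu)\le\sum_{x\in J}P^\psi(x|\mu)\le\Pr(M\cap J\ne\emptyset)+e,$$
so $e\ge g_d/12$.

Put $V(c)=\max_k\Pr(c|k,\pi)$. If $x\notin M(c)$, then $\Pr(c|x,\pi)\le rV(c)$. Since also $V(c)\ge\Pr(c|\mu,\pi)$,
$$m\big(\operatorname{err}(\psi)-\operatorname{err}^*\big)=\sum_c\sum_x\psi(x|c)\big(V(c)-\Pr(c|x,\pi)\big)\ge(1-r)\,e .$$
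The theorem follows with $\gamma=(1-r)g_d/12$. □

## D Cyclic model proofs

This appendix proves Theorem 4.

### D.1 Likelihood expression

The map $c\mapsto(1-c[n],c[1],\dots,c[n-1])$ preserves distances and sends $F_y$ to $F_{y+1}$. Reversing the coordinates preserves distances and sends $F_y$ to $F_{-y}$. Hence, when $C$ is a noisy copy of $F_{y'}$, the probability that $Y=y$ depends only on the cyclic distance $j\in[\![0,n]\!]$ between $y$ and $y'$. Denote it by $k_j$. Then
$$P^{\psi^\circ}(x|\mu)=k_{|x-\mu|}+\frac1m\Big(1-\sum_{x'=1}^mk_{|x'-\mu|}\Big).\tag{12}$$
The second term does not depend on $x$. For $\pi=\frac12$ all the $k_j$ are equal, and for $\pi=1$ we have $k_0=1$. This proves the first statement.

Put $\xi_i=1-2c[i]$. For $1\le y\le n$,
$$\|c-F_y\|_1-\|c-F_0\|_1=\xi_1+\dots+\xi_y,\qquad\|c-F_{-y}\|_1-\|c-F_0\|_1=\xi_n+\dots+\xi_{n-y+1}.$$
Let $\omega_+$ be the weight of the path from $0$ with steps $\xi_1,\dots,\xi_n$. Let $\omega_-$ be the weight of the path from $0$ with steps $\xi_n,\dots,\xi_2$. Together, these paths compare $F_0$ with every other vector exactly once. As in Lemma 1,
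$$\Pr(Y=0\mid c)=f(\xi):=\int_0^1\omega_+\omega_-\,dt .$$
Thus $k_j=\mathbb E f(\xi)$, where $\xi_1,\dots,\xi_j$ are $q$-steps and the others are $p$-steps. For example, when $m=5$ this gives $(k_0,\dots,k_4)=(p^3,\,p^2q,\,pq/2,\,pq^2,\,q^3)$.

### D.2 Unimodality

The functions $\omega_+$ and $\omega_-$ are nondecreasing in each $\xi_i$, and so is $f$. For $0\le j<n$, passing from $k_j$ to $k_{j+1}$ changes only the law of $\xi_{j+1}$. Therefore
$$k_j-k_{j+1}=\delta\;\mathbb E\big[f|_{\xi_{j+1}=1}-f|_{\xi_{j+1}=-1}\big]\ge0 .$$

To see that the inequality is strict, let $\xi_1,\dots,\xi_j$ alternate, starting with $+1$, and let all later steps be $+1$. The path is nonnegative and ends at its maximum, so $\omega_+\omega_->0$ for $t>0$. Changing $\xi_{j+1}$ to $-1$ moves the height at time $j+1$ from a positive value to $0$ or $-1$. This multiplies $\omega_+\omega_-$ by at most $t$, so $f$ decreases strictly.

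This configuration has positive probability, and hence $k_j>k_{j+1}$. With (12), this proves the second statement.

### D.3 Error probability

Two nondecreasing functions of independent binary variables are nonnegatively correlated [Harris, 1960]. Together with Lemma 2(a), this gives
$$P^{\psi^\circ}(\mu|\mu)\ge k_0\ge\int_0^1B_nB_{n-1}\,dt\ge\int_0^1\frac{\delta^2\,dt}{(1-qt)^2}=\frac{\delta^2}p .$$

It remains to bound $T_m:=m(1-\operatorname{err}^*)=\sum_cV(c)$, with $V$ as in appendix C.2 and $T_1=1$. Let $U(c)=\Pr(c|m,\pi)$. When we add a category, $c$ has two extensions. Their maximal likelihoods are $pV$ and $\max(qV,pU)$. These sum to $V+\delta U$ if $m\in M(c)$. Otherwise $U\le rV$, and they sum to $V$. Hence
$$T_{m+1}-T_m=\delta\Pr(m\in M\mid\mu=m)=\delta\,B_{m-1}[1].$$

With $\tau$ as in appendix A.1, we have $B_j[1]=\delta/p+\Pr(j<\tau<\infty)$ and $\sum_{j\ge0}\Pr(j<\tau<\infty)=r/\delta$. It follows that
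$$T_m\le1+(m-1)\frac{\delta^2}p+r=m\,\frac{\delta^2}p+4q .$$
Dividing by $m$ proves the third statement. □
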